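# CONSTRAINED OPTIMIZATION WITH TOLERANCE: EXACT STABILITY CONDITIONS FOR THE PENALTY METHOD

Claude

*Autonomous unpublished manuscript*

*Summary.* Roubíček proved that the discretized exterior penalty method approximates the infimum and the minimizing filter of a problem with tolerance, provided the penalty parameter $r$ obeys an implicit stability condition. We determine this condition for continuous data, a real cost bounded from below, and a constraint mapping into a normed space which is known up to an arbitrary continuous error of size $\delta>0$. For a closed convex constraint set and a penalty $r\,q(\mathrm{dist})$, we enclose the worst-case penalized infimum in a two-sided estimate with an optimal constant, and we compute its limit. It follows that each such problem either needs no stability condition or needs the classical one in full: $r\,q(\delta)\to0$, together with a matching condition on the discretization. For power penalties we characterize the closed constraint sets for which this alternative holds. They include all finite unions of polyhedra in finite dimension.

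*Keywords:* constrained optimization, minimizing filter, penalty functions, stability condition, robust solvability.

*AMS Classification:* 65K10, 90C31, 49J45.

## 1. MOTIVATION AND DEFINITIONS

In [10], T. Roubíček studied the problem

$$(P)\qquad \text{minimize } f(x) \text{ on } X \text{ subject to } g(x)\in C,$$

with both the cost and the constraint understood "with tolerance". He approximated it by penalized problems $(P^k_r)$, where $k$ is the level of discretization and $r$ is the penalty parameter. By [10; Theorem 4.3], there is a function $\varkappa$ such that the infima and the minimizing filters converge as $k,r\to\infty$ with $k\ge\varkappa(r)$. A sufficient $\varkappa$ for Hölder data is given in [10; Example 4.1], and [10; Theorem 4.4] removes the condition under a qualification of Slater type. These results do not say which condition a given problem requires.

We pursue three aims. The first is to compute what the method converges to in the worst case. Suppose that $C$ is convex, the penalty is $r\operatorname{dist}(\cdot,C)^\alpha$, the error $\delta$ in $g$ dominates the discretization error, and $r\delta^\alpha\to\lambda$. We show that the worst-case limit is then

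$$\min\{\inf(P)+\lambda,\ \operatorname{rob}(P)\},$$

where $\operatorname{rob}(P)$ is a topological quantity that does not depend on the penalty.

The second aim is to replace the sufficient conditions of [10] by necessary and sufficient ones. For convex $C$ and penalties that are functions of the distance, only two cases occur: either every growth of $r$ is allowed, or exactly the classical growth is. For power penalties we also find all closed sets $C$ with this property. The third aim is to describe the sequences of minimizers which the method can produce, whether or not it converges.

Conditions such as $r\delta^2\to0$ are well known to be sufficient. They are standard in regularization theory, where necessity is also known for linear ill-posed equations [4; Chap. 3]. For recent sufficient conditions and upper error bounds in nonconvex optimization, see [11] and [12; Proposition 4.1]. Unconditional convergence has been obtained for variational-hemivariational inequalities [7], and it has been linked to density properties of convex sets [8].

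The closest work on the topological side is that of Franek, Krčál and Wagner [5], [6; Sec. 5]. They express the worst-case value under exactly imposed equations in $R^n$ through robust zeros on level sets of the cost. Definition 2.1 adapts their notion, and Theorem 4.1 is an easy extension of their observation. Our contribution concerns finite $r$ and consists of Theorems 3.1, 3.2, 4.2 and 4.3. To our knowledge, neither the two-sided estimate nor the resulting alternative has been established before.

Throughout, $X$ is a topological space, $Y$ is a real normed space, $C$ is closed with $\emptyset\ne C\ne Y$, and $d(y)=\operatorname{dist}(y,C)$. Following [10], put

$$\inf(P)=\sup_{\varepsilon>0}\ \inf\{f(x);\ d(g(x))\le\varepsilon\}.$$

The minimizing filter $\mathscr M(P)$ is generated by the sets

$$A_\varepsilon=\{x\in X;\ f(x)\le\inf(P)+\varepsilon,\ d(g(x))\le\varepsilon\},\qquad\varepsilon>0.$$

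A sequence $\{x_k\}$ is *feasible* if $d(g(x_k))\to0$. In that case $\liminf f(x_k)\ge\inf(P)$. It is *minimizing* if also $f(x_k)\to\inf(P)$. We always assume:

(1.1) $f:X\to R$ and $g:X\to Y$ are continuous, $f\ge M>-\infty$, and $\inf(P)<+\infty$;

(1.2) $\emptyset\ne X^1\subset X^2\subset\cdots\subset X$, and $\bigcup_kX^k$ is dense in $X$;

(1.3) $h:Y\to[0,+\infty)$ is continuous, and $h(y_j)\to0$ if and only if $d(y_j)\to0$.

The main example is $h=q\circ d$. Here and below, $q:[0,+\infty)\to[0,+\infty)$ is continuous and strictly increasing, with $q(0)=0$.

Let $\mathscr G_k(\delta)$ be the set of continuous mappings $u:X^k\to Y$ with $\|u-g\|\le\delta$ on $X^k$. Fix error levels $\delta_k>0$ with $\delta_k\to0$. An *admissible approximation* consists of mappings $g^k\in\mathscr G_k(\delta_k)$ and continuous functions $f^k:X^k\to R$ for which $\varepsilon_k=\sup_{X^k}|f^k-f|$ is finite and tends to zero. It defines the problems

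$$(P^k_r)\qquad\text{minimize } f^k_r(x)=f^k(x)+r\,h(g^k(x))\text{ on }X^k.$$

We write $\inf(P^k_r)=\inf_{X^k}f^k_r$. The sets of $\varepsilon$-minimizers of $f^k_r$, $\varepsilon>0$, generate a filter $\mathscr M_X(P^k_r)$ on $X$. The relation $\mathscr A\subset\operatorname{Lim\,inf}_i\mathscr A^i$ means that each member of $\mathscr A$ belongs to $\mathscr A^i$ for all large $i$.

**Definition 1.1.** *A parameter choice is a sequence of positive numbers $r_k\to\infty$. It is stable if every admissible approximation satisfies*

$$\inf(P^k_{r_k})\to\inf(P),\tag{1.4}$$

$$\mathscr M(P)\subset\operatorname*{Lim\,inf}_{k\to\infty}\mathscr M_X(P^k_{r_k}).\tag{1.5}$$

These are the conclusions of [10; Theorem 4.3]. Since $\inf(P^k_r)$ is nondecreasing in $r$, Lemma 5.1 below shows that a stable choice yields the stability function $\varkappa(r)=\min\{j;\ r_k\ge r\text{ for all }k\ge j\}$.

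*Remark 1.1.* The setting is narrower than that of [10], which admits uniform spaces $Y$, extended-valued costs and, in its Theorem 4.3, discontinuous $f^k,g^k$. If $X^k=X$, discontinuous data are covered here by giving $X$ the discrete topology. Our necessity statements concern each individual problem, but they refer to the worst admissible errors.

## 2. THE ROBUST INFIMUM

For $a\in R$ put $X^k_a=\{x\in X^k;\ f(x)\le a\}$. We use the convention $\inf\emptyset=+\infty$.

**Definition 2.1.** *Let $\eta>0$. We say that $g$ meets $C$ $\eta$-robustly on $S\subset X$ if $\inf_S d\circ u=0$ for every continuous $u:S\to Y$ with $\|u-g\|\le\eta$ on $S$. We put*

$$e_k(\eta)=\inf\{a;\ g\text{ meets }C\ \eta\text{-robustly on }X^k_a\},\qquad \operatorname{rob}(P)=\inf_{k,\ \eta>0}e_k(\eta).$$

Robustness persists when $S$ is enlarged or $\eta$ is decreased. Hence

$$e_k(\delta_k)\to\operatorname{rob}(P).\tag{2.1}$$

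Taking $u=g$ shows that $\operatorname{rob}(P)\ge\inf(P)$.

The next lemma says that a mapping which misses a convex set can be driven away from it at almost unit speed. It uses an approximate projection of Dugundji's type [3].

**Lemma 2.1.** *Let $C$ be convex and $0<\theta<1$. There is a continuous $\nu:Y\setminus C\to Y$ with $\|\nu\|=1$ and*

$$d(y+t\nu(y))\ge d(y)+\theta t\qquad\text{for all }y\notin C,\ t\ge0.$$

*Proof.* The open sets $\{y\notin C;\ \theta\|y-c\|<d(y)\}$, $c\in C$, cover the metric space $Y\setminus C$. Take a subordinate locally finite partition of unity $\{\varphi_c\}$ and put $\pi(y)=\sum_c\varphi_c(y)c$. Then $\pi(y)\in C$ and $\theta\|y-\pi(y)\|<d(y)$. Let $\nu(y)=(y-\pi(y))/\|y-\pi(y)\|$. Since $d$ is convex and vanishes at $\pi(y)$,

$$d(y+t\nu(y))\ge d(y)+\frac{t\,d(y)}{\|y-\pi(y)\|}.\qquad\square$$

**Proposition 2.1.**

(a) *If $g(x)\in\operatorname{int}C$, then $\operatorname{rob}(P)\le f(x)$.*

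(b) *Let $X$ and all $X^k$ be convex subsets of a normed space. If $g$ meets $C$ $\eta$-robustly on a compact set $K\subset X$, then $\operatorname{rob}(P)\le\max_Kf$.*

(c) *Let $Y$ be complete, $g(X)$ separable and $C$ convex. If $C-K$ has empty interior for every compact $K\subset Y$, then $\operatorname{rob}(P)=+\infty$.*

*Proof.* (a) For $\varepsilon>0$, the nonempty open set $\{f<f(x)+\varepsilon\}\cap g^{-1}(\operatorname{int}C)$ contains a point $z$ of some $X^k$. For small $\eta$, $g$ meets $C$ $\eta$-robustly on $\{z\}$.

(b) Given $\varepsilon>0$, compactness provides $\sigma>0$ such that $f(z)\le f(x)+\varepsilon$ and $\|g(z)-g(x)\|\le\eta/2$ whenever $x\in K$, $z\in X$ and $\|z-x\|<\sigma$. Cover $K$ by finitely many open $\sigma$-balls with centres in one $X^k$. A partition of unity gives a continuous $\pi:K\to X^k$ with $\|\pi(x)-x\|<\sigma$. Put $a=\max_Kf+\varepsilon$. If $u$ is continuous and within $\eta/2$ of $g$ on $X^k_a$, then $u\circ\pi$ is within $\eta$ of $g$ on $K$. Hence $e_k(\eta/2)\le a$.

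(c) Let $\eta>0$. Cover $g(X)$ by open balls of radius $\eta/3$ with centres $y_1,y_2,\dots$. A partition of unity gives a continuous $\pi:g(X)\to\bigcup_jK_j$ with $\|\pi(y)-y\|\le\eta/3$, where $K_j=\operatorname{conv}\{y_1,\dots,y_j\}$. The sets $C-K_j$ are closed and nowhere dense. By Baire's theorem, some $w$ with $\|w\|\le\eta/3$ lies in none of them, so $v=\pi\circ g+w$ misses $C$.

By Lemma 2.1 with $\theta=1/2$, the mapping $u=v+(\eta/3)\,\nu\circ v$ satisfies $d\circ u\ge\eta/6$ and $\|u-g\|\le\eta$ on $X$. Thus $e_k(\eta)=+\infty$ for all $k$. □

Part (c) applies to $C=\{0\}$ when $\dim Y=\infty$. It also applies to the cone of nonnegative functions in $L^p(0,1)$, $1\le p<\infty$, because compact sets cannot dominate arbitrarily narrow spikes of fixed norm. The convex sets to which it does not apply are the compactly epi-Lipschitzian ones studied in [1].

## 3. THE WORST CASE OF THE PENALIZED INFIMUM

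For $r>0$ and $\delta\ge0$ define

$$W_k(r,\delta)=\sup_{u\in\mathscr G_k(\delta)}\ \inf_{x\in X^k}\big[f(x)+r\,h(u(x))\big].$$

If $h=q\circ d$, define also

$$U_k(r,\delta)=\inf_{x\in X^k}\big[f(x)+r\,q(d(g(x))+\delta)\big].$$

The quantity $U_k$ is the elementary upper bound in which the error is as harmful as possible at every point. A continuous error need not achieve this at all points at once. The main theorem shows that, for convex $C$, robust feasibility is the only obstruction. All theorems are proved in Sec. 5.

**Theorem 3.1.** *Let $C$ be convex and $h=q\circ d$. For all $k$, all $r>0$ and all $0<\eta\le\delta/2$,*

$$\min\{U_k(r,\delta-2\eta),\,e_k(\eta)\}\le W_k(r,\delta)\le\min\{U_k(r,\delta),\,e_k(\delta)\}.\tag{3.1}$$

*In particular, the function $V_k(r,\delta)=\min\{U_k(r,\delta),e_k(\delta)\}$ satisfies*

$$V_k(r,\delta/3)\le W_k(r,\delta)\le V_k(r,\delta).\tag{3.2}$$

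No compactness, smoothness or constraint qualification is assumed, and $f,g$ need not be convex. The constant $1/3$ cannot be increased; see Example 6.1. Given a parameter choice, we abbreviate $W_k=W_k(r_k,\delta_k)$ and $U_k=U_k(r_k,\delta_k)$.

**Theorem 3.2.** *Let $C$ be convex, $h=q\circ d$, and let $\{r_k\}$ be a parameter choice. The largest value of $\limsup_k\inf(P^k_{r_k})$ over all admissible approximations is*

$$\min\{\limsup\nolimits_kU_k,\ \operatorname{rob}(P)\}.\tag{3.3}$$

*Suppose moreover that $q(t)=t^\alpha$ with $\alpha>0$, that $r_k\delta_k^\alpha\to\lambda\in[0,+\infty]$, and that some minimizing sequence $z_k\in X^k$ satisfies $d(g(z_k))=o(\delta_k)$. Then*

$$\lim_kW_k=\min\{\inf(P)+\lambda,\ \operatorname{rob}(P)\}.\tag{3.4}$$

The hypothesis on $\{z_k\}$ holds automatically if $X^k=X$.

## 4. STABILITY CONDITIONS AND THE MINIMIZING FILTER

We first settle when no stability condition is needed. Here $C$ and $h$ are as general as in Sec. 1.

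**Theorem 4.1.** *The following statements are equivalent.*

(a) $\operatorname{rob}(P)=\inf(P)$.

(b) *For every admissible approximation, $\inf(P^k_r)\to\inf(P)$ and $\mathscr M(P)\subset\operatorname{Lim\,inf}\mathscr M_X(P^k_r)$ as $k,r\to\infty$ independently.*

(c) *Every parameter choice is stable.*

In the present setting this contains [10; Theorem 4.4]. Indeed, the hypotheses of that theorem provide an open dense subset $C_0$ of $C$, open in $Y$, to which [10; Proposition 1.1] applies. Thus $\inf(P)=\inf f(g^{-1}(C_0))$, and Proposition 2.1(a) gives (a). Unlike those hypotheses, (a) can hold for equality constraints; see Example 6.3.

For the remaining case we need a geometric notion.

**Definition 4.1.** *The set $C$ is collared if there are $\mu,t_0>0$ with the following property. For all $s>0$ and $0<t\le t_0$ there is a continuous mapping $p:\{y;\ d(y)\ge s\}\to Y$ such that*

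$$\|p(y)-y\|\le t,\qquad d(p(y))\ge\mu t.$$

The classical stability condition, with the discretization taken into account, reads:

(S) there is a minimizing sequence $z_k\in X^k$ with $r_k\,q\big(d(g(z_k))+\delta_k\big)\to0$.

By (1.1) and (1.2), minimizing sequences with $z_k\in X^k$ exist. Hence (S) holds whenever $r_k$ grows slowly enough.

**Theorem 4.2.**

(i) *Let $\operatorname{rob}(P)>\inf(P)$, let $C$ be convex, and let $h=q\circ d$. A parameter choice is stable if and only if* (S) *holds.*

(ii) *Let $\operatorname{rob}(P)>\inf(P)$, let $C$ be collared, and let $c_1d^\alpha\le h\le c_2d^\alpha$ with $c_1,c_2,\alpha>0$. A parameter choice is stable if and only if* (S) *holds with $q(t)=t^\alpha$.*

(iii) *Let $C$ not be collared and let $h=d^\alpha$. Then there are data $X,X^k,f,g,\delta_k$ with $\operatorname{rob}(P)>\inf(P)$ and a stable choice with $r_k\delta_k^\alpha=1$ for all $k$.*

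Theorems 4.1 and 4.2 form the announced alternative. Under the hypotheses on $C$ and $h$ in (i) or (ii), a problem for which some parameter choice is unstable requires $r_kq(\delta_k)\to0$ of every stable choice. No intermediate exponent occurs. For $h=d^\alpha$, the collared sets are precisely those for which this is true of all problems. In the situation of Proposition 2.1(c), condition (S) is necessary for every problem, however regular.

The following proposition covers complementarity, cardinality and disjunctive constraints. Its proof is a pseudo-gradient flow argument, of the kind used for distance functions in [2].

**Proposition 4.1.** *Convex sets are collared. If $\dim Y<\infty$, finite unions of closed convex polyhedra are collared.*

*Proof.* The first assertion follows from Lemma 2.1. For the second, let $C=C_1\cup\dots\cup C_N$ with nonempty polyhedra $C_j$, and put $d_j=\operatorname{dist}(\cdot,C_j)$.

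By Hoffman's lemma [9], the distance to the solution set of a solvable finite system of linear inequalities is at most a constant times the largest residual. For an unsolvable system, the largest residual has a positive infimum, since a bounded linear program attains its value. Hence there are $\kappa\ge1$ and $t_0>0$ such that, for every nonempty $J\subset\{1,\dots,N\}$,

$$\max_{j\in J}d_j(y)<2t_0\quad\Longrightarrow\quad\operatorname{dist}\Big(y,\bigcap_{j\in J}C_j\Big)\le\kappa\max_{j\in J}d_j(y).$$

Put $G=\{0<d<2t_0\}$ and $J(y)=\{j;\ d_j(y)=d(y)\}$. For $y_0\in G$, choose $c\in\bigcap_{j\in J(y_0)}C_j$ with $\|y_0-c\|<2\kappa d(y_0)$. For $y$ near $y_0$ we have $J(y)\subset J(y_0)$ and $\|y-c\|<2\kappa d(y)$. A smooth partition of unity therefore gives a smooth $\pi:G\to Y$ with

$$\pi(y)\in\bigcap_{j\in J(y)}C_j,\qquad\|y-\pi(y)\|<2\kappa d(y).$$

Let $\nu(y)=(y-\pi(y))/\|y-\pi(y)\|$. As in Lemma 2.1, convexity of the functions $d_j$, $j\in J(y)$, yields

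$$d(y+\tau\nu(y))\ge d(y)+\tau/(2\kappa)\qquad\text{for small }\tau\ge0.$$

Take a Lipschitz function $\chi$ with values in $[0,1]$ which equals $1$ on $[0,t_0]$ and $0$ on $[3t_0/2,\infty)$. The field $\chi(d(y))\nu(y)$, extended by zero, is locally Lipschitz on $Y\setminus C$ and has norm at most $1$. Along its trajectories, the lower right Dini derivative of $d$ is at least $\chi(d)/(2\kappa)$. So $d$ does not decrease, and the flow $\Phi_t$ is defined and continuous on $Y\setminus C$ for all $t\ge0$. It satisfies

$$\|\Phi_t(y)-y\|\le t,\qquad d(\Phi_t(y))\ge\min\{t/(2\kappa),t_0\}.$$

Take $p=\Phi_t$ and $\mu=1/(2\kappa)$. □

The filter inclusion (1.5) may survive when (1.4) fails. Fix a parameter choice. Call a sequence $x_k\in X^k$ an *output* if, for some admissible approximation, each $x_k$ minimizes $f^k_{r_k}$ on $X^k$. Put

$$L_k(x)=f(x)+r_k\,q\big((d(g(x))-\delta_k)^+\big).$$

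**Theorem 4.3.** *Let $h=q\circ d$, with $C$ not necessarily convex. A sequence $x_k\in X^k$ is an output if and only if*

$$\limsup_k\,[L_k(x_k)-W_k]\le0.\tag{4.1}$$

*The inclusion* (1.5) *holds for every admissible approximation if and only if every output is minimizing.*

**Corollary 4.1.** *Let the hypotheses of* (3.4) *hold, and suppose that the limit $a$ in* (3.4) *is finite.*

(a) *Every output is feasible and satisfies $\limsup f(x_k)\le a$.*

(b) *Every sequence $x_k\in X^k$ with $d(g(x_k))\le\delta_k$ and $\limsup f(x_k)\le a$ is an output.*

(c) *If $X^k=X$, then* (1.5) *holds for every admissible approximation if and only if no feasible sequence has costs converging to a point of $(\inf(P),a]$.*

## 5. PROOFS OF THE THEOREMS

The first lemma is the usual penalty argument; cf. [10; Sec. 5].

**Lemma 5.1.** *Fix an admissible approximation and sequences $k_j\to\infty$, $\rho_j\to\infty$. Put $m_j=\inf(P^{k_j}_{\rho_j})$, and let $x_j\in X^{k_j}$ satisfy $f^{k_j}_{\rho_j}(x_j)-m_j\to0$. Then $\{x_j\}$ is feasible and $\liminf m_j\ge\inf(P)$.*

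*If also $\limsup m_j\le\inf(P)$, then $\{x_j\}$ is minimizing, $\rho_jh(g^{k_j}(x_j))\to0$, and $\mathscr M(P)\subset\operatorname{Lim\,inf}_j\mathscr M_X(P^{k_j}_{\rho_j})$.*

*Proof.* Given $\sigma>0$, choose $\tau>0$ with $h\le\sigma$ on $\{d\le2\tau\}$. The nonempty open set $\{d\circ g<\tau\}$ contains a point $z\in\bigcup_kX^k$. For large $j$, comparison with $z$ gives

$$M+\rho_jh(g^{k_j}(x_j))\le f(z)+\rho_j\sigma+o(1).$$

Divide by $\rho_j$. Since $\sigma$ is arbitrary, $h(g^{k_j}(x_j))\to0$, so $\{x_j\}$ is feasible. Consequently $\liminf f(x_j)\ge\inf(P)$. The identity

$$m_j=f(x_j)+\rho_jh(g^{k_j}(x_j))+o(1)$$

now gives all assertions except the last.

If the last assertion failed, some $A_\varepsilon$ would not belong to $\mathscr M_X(P^{k_j}_{\rho_j})$ for infinitely many $j$. We could then choose $1/j$-minimizers $x_j$ which lie outside $A_\varepsilon$ infinitely often. Such a sequence is not minimizing, a contradiction. □

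Always $\inf(P^k_{r_k})\le W_k+\varepsilon_k$. With $f^k=f$ and suitable $g^k$, we also have $\inf(P^k_{r_k})\ge\min\{W_k-1/k,\,k\}$. Thus the largest value of $\limsup\inf(P^k_{r_k})$ is $\limsup W_k$. By Lemma 5.1,

$$\{r_k\}\text{ is stable}\iff\limsup_kW_k\le\inf(P).\tag{5.1}$$

**Lemma 5.2.**

(a) $W_k(r,\delta)\le e_k(\delta)$ *for all $r,\delta>0$.*

(b) *Let $a<a'$, and let $w:X^k_{a'}\to Y$ be continuous with $\|w-g\|\le\delta$. Then some $u\in\mathscr G_k(\delta)$ coincides with $w$ on $X^k_a$. Consequently,*

$$W_k(r,\delta)\ge\min\Big\{a,\ \inf_{X^k_a}[f+r\,h\circ w]\Big\}.$$

*Proof.* (a) Let $g$ meet $C$ $\delta$-robustly on $X^k_a$, and let $u\in\mathscr G_k(\delta)$. Then $\inf_{X^k_a}h\circ u=0$ by (1.3). Hence $\inf_{X^k}[f+r\,h\circ u]\le a$.

(b) Take $a''\in(a,a')$ and a continuous $\chi:R\to[0,1]$ which equals $1$ on $(-\infty,a]$ and $0$ on $[a'',\infty)$. Put $u=g+\chi(f)(w-g)$ on $X^k\cap\{f<a'\}$, and $u=g$ on $X^k\cap\{f>a''\}$. These relatively open sets cover $X^k$, and the two definitions agree on their intersection. The estimate follows because $f>a$ on $X^k\setminus X^k_a$. □

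*Proof of Theorem 3.1.* For $u\in\mathscr G_k(\delta)$ we have $d\circ u\le d\circ g+\delta$. Together with Lemma 5.2(a), this gives the upper bound in (3.1).

For the lower bound, fix real numbers

$$a<a'<\min\{U_k(r,\delta-2\eta),\,e_k(\eta)\}.$$

Since $a'<e_k(\eta)$, there is a continuous $v:X^k_{a'}\to Y\setminus C$ with $\|v-g\|\le\eta$. Take $\theta\in(0,1)$ and the corresponding $\nu$ from Lemma 2.1, and put

$$w=v+(\delta-\eta)\,\nu\circ v,\qquad\tau=(1-\theta)(\delta-\eta).$$

Then $\|w-g\|\le\delta$ and

$$d\circ w\ \ge\ d\circ g-\eta+\theta(\delta-\eta)\ =\ d\circ g+\delta-2\eta-\tau.$$

The function $\tilde q=\min\{rq,\,|a-M|\}$ is bounded, nondecreasing and continuous. It is therefore uniformly continuous; let $\omega$ be its modulus of continuity. On $X^k_a$ we obtain

$$f+r\,q(d\circ w)\ \ge\ f+\tilde q(d\circ g+\delta-2\eta)-\omega(\tau)\ \ge\ a-\omega(\tau).$$

The last inequality uses $U_k(r,\delta-2\eta)>a$ and $f+|a-M|\ge a$. Lemma 5.2(b) gives $W_k(r,\delta)\ge a-\omega(\tau)$.

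Let $\theta\to1$, and then let $a$ increase to the left-hand side of (3.1). This proves (3.1). The choice $\eta=\delta/3$ gives (3.2). □

*Proof of Theorem 3.2.* If $a<U_k(r,\delta)$, the same truncation gives $U_k(r,\delta-2\eta)\ge a-\omega(2\eta)$. Hence $U_k(r,\delta-2\eta)\to U_k(r,\delta)$ as $\eta\to0$. Since $e_k(\eta)\ge\operatorname{rob}(P)$, (3.1) implies

$$\min\{U_k,\operatorname{rob}(P)\}\le W_k\le\min\{U_k,e_k(\delta_k)\}.\tag{5.2}$$

Now (3.3) follows from (2.1).

For (3.4) it remains to show that $U_k\to\inf(P)+\lambda$. Testing with $z_k$ gives $\limsup U_k\le\inf(P)+\lambda$. For the converse, let $x_k$ be $1/k$-minimizers in the definition of $U_k$. Along any subsequence on which $U_k$ is bounded, they are feasible, because $r_k\to\infty$ and $f\ge M$. Moreover,

$$U_k+1/k\ge f(x_k)+r_k\delta_k^\alpha.$$

Thus $\liminf U_k\ge\inf(P)+\lambda$. □

*Proof of Theorem 4.1.* By Lemma 5.2(a), $\inf(P^k_r)\le e_k(\delta_k)+\varepsilon_k$ for every $r$. Under (a), the right-hand side tends to $\inf(P)$. Lemma 5.1, applied to arbitrary sequences $k_j,\rho_j\to\infty$, gives (b). Clearly (b) implies (c).

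If (a) fails, take $\inf(P)<a<a'<\operatorname{rob}(P)$. For every $k$ there is a continuous $v_k$ on $X^k_{a'}$ with $\|v_k-g\|\le\delta_k$ and $\inf d\circ v_k>0$. Then $\inf h\circ v_k>0$ by (1.3). By Lemma 5.2(b), we can choose $r_k\ge k$ with $W_k\ge a$. This choice is unstable by (5.1). □

*Proof of Theorem 4.2.* (i) Since $\operatorname{rob}(P)>\inf(P)$, relations (5.1) and (5.2) show that stability is equivalent to

$$\limsup U_k\le\inf(P).$$

Condition (S) implies this inequality. Conversely, suppose that the inequality holds, and let $z_k$ be $1/k$-minimizers in the definition of $U_k$. They are feasible, so $\liminf f(z_k)\ge\inf(P)$. Therefore $f(z_k)\to\inf(P)$ and the penalty terms tend to zero, which is (S).

(ii) Sufficiency follows from (5.1) and

$$W_k\le f(z_k)+c_2r_k\big(d(g(z_k))+\delta_k\big)^\alpha.$$

Now let the choice be stable. Lemma 5.1, applied to $f^k=f$ and $g^k=g$, provides a minimizing sequence $z_k\in X^k$ with $r_kd(g(z_k))^\alpha\to0$. It remains to prove that $r_k\delta_k^\alpha\to0$.

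Fix $\inf(P)<a<a'<\operatorname{rob}(P)$, and let $k$ be so large that $\delta_k/2\le t_0$. There is a continuous $v$ on $X^k_{a'}$, within $\delta_k/2$ of $g$, such that $d\circ v\ge s$ for some $s>0$. Take $p$ from Definition 4.1 with $t=\delta_k/2$, and apply Lemma 5.2(b) to $w=p\circ v$. We obtain $g^k\in\mathscr G_k(\delta_k)$ with

$$h\circ g^k\ge c_1(\mu\delta_k/2)^\alpha\qquad\text{on }X^k_a.$$

For the finitely many remaining $k$ put $g^k=g$. Put $f^k=f$, and let $x_k$ be $1/k$-minimizers of $f^k_{r_k}$. By stability and Lemma 5.1, $f(x_k)\to\inf(P)$ and $r_kh(g^k(x_k))\to0$. In particular $x_k\in X^k_a$ for large $k$, and so $r_k\delta_k^\alpha\to0$.

(iii) Negate Definition 4.1 with $\mu=t_0=1/k$. We obtain $s_k>0$ and $0<t_k\le1/k$ such that every continuous $p$ on $\{d\ge s_k\}$ with $\|p(y)-y\|\le t_k$ satisfies $d(p(y))<t_k/k$ at some point. This property persists when $s_k$ is decreased, so we may assume $s_k\searrow0$. Put

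$$X=Y\setminus C,\quad X^k=\{d\ge s_k\},\quad f=0,\quad g(y)=y,\quad\delta_k=t_k,\quad r_k=t_k^{-\alpha}.$$

Since $C$ has a boundary point, $\inf(P)=0$. Since $d\circ g\ge s_k$ on $X^k$, we have $\operatorname{rob}(P)=+\infty$. Finally $W_k\le k^{-\alpha}$, so the choice is stable by (5.1). □

*Proof of Theorem 4.3.* For each $u\in\mathscr G_k(\delta_k)$ we have $L_k\le f+r_kh\circ u$ on $X^k$. Hence any $1/k$-minimizers $x_k$ of $f^k_{r_k}$ satisfy

$$L_k(x_k)\le W_k+2\varepsilon_k+1/k.\tag{5.3}$$

In particular, outputs satisfy (4.1).

Conversely, suppose that $\gamma_k=(L_k(x_k)-W_k)^+\to0$. As $W_k\le U_k<\infty$, there is $u\in\mathscr G_k(\delta_k)$ with $f+r_kh\circ u\ge W_k-1/k$ on $X^k$. By moving from $g(x_k)$ towards an almost nearest point of $C$, we find a vector $w$ with $\|w\|\le\delta_k$ and

$$f(x_k)+r_kh(g(x_k)+w)\le L_k(x_k)+1/k.$$

Define on $X^k$

$$\chi=\big(1-k\,|L_k-L_k(x_k)|\big)^+,\qquad g^k=\chi\,(g+w)+(1-\chi)u,\qquad F=f+r_kh\circ g^k.$$

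Then $g^k\in\mathscr G_k(\delta_k)$ and $F(x_k)\le L_k(x_k)+1/k$. Where $\chi>0$, we have $F\ge L_k\ge L_k(x_k)-1/k$. Where $\chi=0$, we have $F\ge W_k-1/k\ge L_k(x_k)-\gamma_k-1/k$. Thus

$$F(x_k)-\inf F\le\gamma_k+2/k.$$

Put $f^k=f+(F(x_k)-F)^+$. This approximation is admissible, and $f^k_{r_k}=\max\{F,F(x_k)\}$ attains its minimum at $x_k$. So $\{x_k\}$ is an output.

An exact minimizer belongs to every member of $\mathscr M_X(P^k_{r_k})$. Therefore, if (1.5) always holds, every output is minimizing. If (1.5) fails for some approximation, there are $1/k$-minimizers lying outside some $A_\varepsilon$ infinitely often. By (5.3) they form an output, and this output is not minimizing. □

*Proof of Corollary 4.1.* Part (a) follows from Lemma 5.1, (4.1), (3.4) and $f\le L_k$. In (b) we have $L_k(x_k)=f(x_k)$, so (4.1) holds.

For (c), a feasible sequence with costs converging to a point of $(\inf(P),a]$ has a subsequence as in (b). This subsequence is a nonminimizing output. Conversely, by (a), every nonminimizing output has a feasible subsequence with such costs. □

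## 6. MISCELLANEOUS REMARKS AND EXAMPLES

*Remark 6.1.* The necessity of a stability condition need not be caused by irregular errors. Let the hypotheses of Proposition 2.1(c) hold, let the sets $X^k$ be compact, and let $h=q\circ d$. Then $D=C-\overline{\operatorname{conv}}\,g(X^k)$ is closed and convex, and it has empty interior. Choose a point outside $D$ of norm at most $\delta_k/2$, and apply Lemma 2.1 to $D$. This gives a vector $w_k$ with

$$\|w_k\|\le\delta_k,\qquad d(g(x)+w_k)\ge\delta_k/4\quad\text{for all }x\in X^k.$$

By Lemma 5.1, (1.4) for the *constant* errors $g^k=g+w_k$ already forces $r_kq(\delta_k/4)\to0$.

*Remark 6.2.* The stability result [10; Theorem 3.2] assumes that $g$ is unperturbed and that the perturbed sets contain $C$. For convex sets, Lemma 2.1 removes both restrictions whenever $\operatorname{rob}(P)=\inf(P)$.

Let $X^k=X$, and let $C$ and $C^k$ be closed convex sets at Hausdorff distance less than $\sigma_k\to0$. Let $(P^k)$ be the problem with tolerance given by $C^k$ and admissible $f^k,g^k$. Suppose that $g$ meets $C$ $\eta$-robustly on $\{f\le a\}$, and that $\delta_k+4\sigma_k\le\eta$. Then $g^k$ takes a value in $C^k$ on this level set. Otherwise Lemma 2.1, applied to $C^k$ with $\theta=1/2$ and $t=4\sigma_k$, would give a mapping within $\eta$ of $g$ that stays at distance at least $\sigma_k$ from $C$.

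Hence $\limsup\inf(P^k)\le\operatorname{rob}(P)$. Points which solve $(P^k)$ to within $1/k$ in both cost and constraint form a feasible sequence for $(P)$. So, if $\operatorname{rob}(P)=\inf(P)$, the argument of Lemma 5.1 gives

$$\inf(P^k)\to\inf(P),\qquad\mathscr M(P)\subset\operatorname{Lim\,inf}\mathscr M(P^k).$$

*Example 6.1.* Take $X^k=X=[-1,4]$, $Y=R$, $C=\{0\}$, $g(x)=x$, $f(x)=\min\{x,0\}$, $q(t)=t$ and $r=1$. Then $U_k(1,t)=t$. For $t>1$, the mapping $g+t$ shows that $e_k(t)=+\infty$, so $V_k(1,t)=t$.

Let $u\in\mathscr G_k(3)$; then $u(4)>0$. If $u$ has a zero, then $\inf[f+|u|]\le0$. Otherwise $0<u(-1)\le2$, and $\inf[f+|u|]\le1$. Thus

$$W_k(1,3)\le1<V_k(1,t)\qquad\text{for all }t>1.$$

The constant $1/3$ in (3.2) is therefore optimal.

*Example 6.2.* Take $X^k=X=[-1,2]$, $C=\{0\}\subset R$, $f(x)=x^2$, $g(x)=x^2(x-1)$ and $h(y)=y^2$. Then $\inf(P)=0$. On $\{f\le a\}$, the function $g$ is nonpositive if $a<1$ and changes sign if $a>1$. Hence $\operatorname{rob}(P)=1$.

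If $r_k\delta_k^2\to\lambda$, the worst-case limit is $\min\{\lambda,1\}$. So (1.4) holds for all admissible approximations exactly when $\lambda=0$. By Corollary 4.1, (1.5) holds for all of them exactly when $\lambda<1$. For $\lambda\ge1$, the false solution $x_k=1$ is an output.

*Example 6.3.* We use the Hopf map, which is also an example of a robust zero in [6]. Let $X^k=X$ be the closed unit ball of $\mathbb C^2$, and let

$$g(z,w)=(2z\bar w,\ |z|^2-|w|^2)\in R^3,\qquad C=\{0\}.$$

Then $\|g(x)\|=\|x\|^2$. On the ball of radius $\rho\le1$, every continuous mapping within $\rho^2/2$ of $g$ has a zero, because the Hopf fibration is not null-homotopic. By Proposition 2.1(b), $\operatorname{rob}(P)=f(0)=\inf(P)$ for every continuous $f$. No stability condition is needed, although $C$ has no interior and $g'$ vanishes at the only feasible point.

*Example 6.4.* The set $C=\{0\}\cup\{1/j;\ j=1,2,\dots\}\subset R$ is not collared. Indeed, for small $t$ there are points outside $C$ arbitrarily near $2t$, and $d=O(t^2)$ on $[0,4t]$. By Theorem 4.2(iii), the alternative fails for this set.
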